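\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cc}{\mathcal C}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Two Thresholds for Factorizing Gamma-Weighted Counting Distributions of Infinite Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

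\maketitle

\begin{abstract}
When is a typical unbounded count a sum of independent latent counts? We study the random law proportional to $a_n\xi_n$, where $(a_n)$ is a prescribed positive profile and the $\xi_n$ are independent gamma variables of shape $\alpha$. This is an infinite-support analogue of the Dirichlet measure on the simplex. For $\alpha=1$ it gives the number statistics of a state with complex Gaussian amplitudes.

Put $\kappa_n=\log\bigl(a_n^2/(a_{n-1}a_{n+1})\bigr)$. If $\kappa_n\log^2n$ is eventually below a small constant, we prove that the law is almost surely indecomposable exactly when $\sum_n(a_{n+1}/a_n)^\alpha$ diverges. When the series converges, such a law is decomposable with probability strictly between zero and one, and in only finitely many ways. If instead $\kappa_n\log^2n$ is eventually above a large constant, the count is almost surely a sum of infinitely many independent bounded counts. For $\alpha=1$ the first threshold lies at Poisson tails, and a free-fermion profile whose spectrum satisfies a doubling condition remains decomposable with positive probability if and only if its entanglement entropy is finite.

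The main tool applies to every profile $b$ on every countable abelian group. Outside an event of probability exponentially small in $1/\max_n b_n$, the random law keeps a fixed total variation distance from all convolutions of two laws that are bounded away from point masses.
\end{abstract}

\section{Introduction}

The statistics of a counting observable are encoded in its generating function
\[
P(z)=\sum_{n\ge0}p_nz^n,\qquad p_n\ge0 .
\]
Writing the count as a sum of independent latent counts amounts to writing $P$ as a product of series with nonnegative coefficients. Klich \cite{Klich2026} recently studied these positive factorizations for polynomials. He introduced their refinement poset and the factorization entropy, computed the factorable part of the simplex in degrees two and three, and found numerically that factorability is sensitive to the overall shape of the law. His open problems include the extensions to infinite support and to vector-valued counts.

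The familiar laws of infinite support are a poor guide to these extensions. Poisson and thermal laws are infinitely divisible, and free-fermion laws are products of Bernoulli factors, but each of these facts relies on exact relations among the probabilities. To separate the effect of the shape from that of such relations, we fix a profile $(a_n)$ and put
\begin{equation}
p_n=a_n\xi_n,
\label{eq:model}
\end{equation}
with independent mean-one gamma variables $\xi_n$ of shape $\alpha$. We then ask:
\begin{quote}
For which profiles does independent latent structure survive the randomization \eqref{eq:model}, and how much of it survives?
\end{quote}

The decomposition of probability laws is a classical subject \cite{LinnikOstrovskii}. Parthasarathy, Ranga Rao and Varadhan \cite{PRV} proved that indecomposable laws are generic in the sense of Baire category, a notion that does not see the profile. Wirsing \cite{Wirsing} proved that almost no set of nonnegative integers is a nontrivial sumset. That is an obstruction from the support, whereas the laws \eqref{eq:model} have full support. In the other direction, Hutchinson \cite{Hutchinson} showed that $p_n^2\ge4p_{n-1}p_{n+1}$ for all $n$ forces all zeros to be real. Bounded counts were treated by Briggs \cite{Briggs} and, more recently, by Gouri\'eroux and Lu \cite{GourierouxLu}. Closest in method is the work on sumsets inside random subsets of finite groups \cite{Mrazovic,KonyaginShkredov,AlonPham}. From it we borrow the idea of treating large summands by a moment estimate and small ones by counting. We know of no earlier criterion for the decomposability of \eqref{eq:model}.

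\paragraph{Physical motivation}
A state $\sum_n\sqrt{a_n}\,g_n|n\rangle$ with independent standard complex Gaussian amplitudes has photon-number distribution proportional to \eqref{eq:model}, with $\alpha=1$. Real amplitudes give $\alpha=1/2$. For a constant profile on $\{0,\dots,N\}$, the case $\alpha=1$ is the uniform simplex measure used in \cite{Klich2026}.

For noninteracting fermions the generating function is $\prod_j(1-\nu_j+\nu_jz)$ and the entanglement entropy is $\sum_jh(\nu_j)$, with $h$ the binary entropy \cite{KlichLevitov}. For finite products this is also the factorization entropy \cite[Theorem~4.3]{Klich2026}. A motivation of \cite{Klich2026} was to learn what remains of this structure away from free fermions. Taking a free-fermion law as the profile in \eqref{eq:model} gives one precise form of that question.

\medskip
To state the results, write
\begin{equation}
\rho_n=\frac{a_{n+1}}{a_n},\qquad
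\kappa_n=\log\frac{a_n^2}{a_{n-1}a_{n+1}}=\log\frac{\rho_{n-1}}{\rho_n}.
\label{eq:rho-kappa}
\end{equation}
There are positive constants $c_1,c_2$, depending only on $\alpha$, for which we prove the following.
\begin{enumerate}[leftmargin=2em]
\item \emph{An exact criterion.} Suppose $\limsup\kappa_n\log^2n<c_1$. Then $P$ is almost surely a positive atom if and only if
\[
\sum_n\rho_n^\alpha=\infty .
\]
Otherwise $P$ is factorable with probability strictly between $0$ and $1$, and its factorization poset is almost surely finite. The same holds for the larger class of \emph{broad} profiles, defined by a condition on the maximal term of the series (Theorem~\ref{thm:criterion} and Proposition~\ref{prop:curvature}).

\item \emph{A second threshold.} If $\liminf\kappa_n\log^2n>c_2$, then $P$ is almost surely an infinite product of polynomial atoms (Theorem~\ref{thm:infinite}). The passage from finitely to infinitely many latent processes therefore occurs at tails $\exp(-cn^2/\log^2n)$. We do not determine the critical constant.

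\item \emph{Free fermions.} Let $\alpha=1$, and take a free-fermion profile with nonincreasing $\nu_j$ and $\inf_j\nu_{2j}/\nu_j>0$. Then $P$ is factorable with positive probability if and only if $\sum_jh(\nu_j)<\infty$ (Theorem~\ref{thm:fermions}).

\item \emph{Vector-valued counts.} For a broad profile on $\N^d$ with $d\ge2$, the law is almost surely an atom (Theorem~\ref{thm:vector}).

\item \emph{Rigidity.} For any profile $b$ on any countable abelian group, even approximate factorizations into two uniformly nondegenerate laws have probability exponentially small in $1/\max_nb_n$ (Theorem~\ref{thm:rigidity}).
\end{enumerate}

A factor of a power series is not determined by its zeros, so the enumeration of root subsets used for polynomials is not available. We instead apply rigidity to all large exponential tilts of the law at once. At each tilt one factor must be nearly deterministic. By continuity it is always the same factor, concentrated at the same point. For entire $P$ this forces that factor to be a polynomial.

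Section~2 fixes notation, and Section~3 proves rigidity. Sections~4 and~5 treat the first and second thresholds. Section~6 contains the application to free fermions and other examples, and Section~7 lists what remains open.

\section{Random probability-generating functions}

Fix $\alpha>0$. Throughout, $\xi$ and the $\xi_n$ are independent, with density $f(x)$ proportional to $x^{\alpha-1}e^{-\alpha x}$ on $(0,\infty)$. Thus $\E\xi=1$, and
\begin{equation}
c\min(1,x)^\alpha\le\Pr(\xi\le x)\le Cx^\alpha\qquad(x>0).
\label{eq:small}
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. We write $\N=\{0,1,\dots\}$, and $|n|=n_1+\dots+n_d$ for $n\in\N^d$.

\begin{definition}[Profile and random law]
A \emph{profile} on $\N^d$ is a probability vector $a$ with all entries positive. We put
\[
A(z)=\sum_na_nz^n,\qquad p_n=a_n\xi_n,\qquad P(z)=\sum_np_nz^n .
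\]
The observed law is $p/\|p\|_1$. Normalization does not affect factorability and is usually omitted.
\end{definition}

\begin{definition}[Positive factorization and atom]
Extending \cite{Klich2026}, a \emph{positive factorization} is an identity $P=P_1\cdots P_m$ in which each $P_j$ is a nonconstant power series with nonnegative coefficients. We disregard the order of the factors and positive scalars. We call $P$ \emph{factorable} if it has such a factorization with $m\ge2$, and a \emph{positive atom} otherwise.
\end{definition}

Coefficients of $Q,R$ are denoted by $q_n,r_n$. If $P=QR$ is a positive factorization, then $q_0r_0=p_0>0$ and
\begin{equation}
q_ir_j\le p_{i+j}.
\label{eq:domination}
\end{equation}
Hence the factors converge absolutely wherever $P$ does. Normalizing $q_0=1$, this bound also shows that the existence of a factorization with $q_k,r_l\ge1/N$ is a closed condition on $p$ under coordinatewise convergence, as long as $p_0>0$. So factorability is a measurable event.

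\begin{definition}[Tilt]
For a series $Q$ with nonnegative coefficients and $t>0$, write $Q(t)=\sum_nq_nt^{|n|}$. If $Q(t)<\infty$, the \emph{tilted law} is
\[
q^{(t)}_n=q_nt^{|n|}/Q(t).
\]
Let $t_*\in[1,\infty]$ be the radius of convergence of $A(t)$, and put
\[
\omega(t)=\max_na^{(t)}_n,\qquad A(t_*)=\lim_{t\uparrow t_*}A(t).
\]
\end{definition}

Almost surely $P(t)<\infty$ for all $t<t_*$. A positive factorization $P=QR$ gives $p^{(t)}=q^{(t)}*r^{(t)}$ for every such $t$.

\section{Rigidity of diffuse random laws}

In this section $G$ is a countable abelian group and $b$ is any probability vector on $G$, possibly with zero entries. We put
\[
p_n=b_n\xi_n,\qquad\omega=\|b\|_\infty ,
\]
and write $p(S)=\sum_{n\in S}p_n$. An event holds \emph{with high probability} if its probability tends to $1$ as $\omega\to0$, uniformly in $G$ and $b$.

\subsection{Two concentration estimates}

Since $\sum_nb_n^2\le\omega$, Chebyshev's inequality shows that for each fixed $g$ with $\E g(\xi)^2<\infty$,
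\begin{equation}
\sum_nb_ng(\xi_n)\longrightarrow\E g(\xi)\quad\text{in probability as }\omega\to0 .
\label{eq:lln}
\end{equation}
Also $\E\|p\|_\infty\le(\E\sum_np_n^2)^{1/2}\le C\sqrt\omega$.

\begin{lemma}[Lipschitz functionals]
\label{lem:lipschitz}
If $F$ is $1$-Lipschitz on $\ell^1(G)$ and $0<s\le1$, then
\[
\Pr\bigl(|F(p)-\E F(p)|>s\bigr)\le2e^{-cs^2/\omega},\qquad c=c(\alpha).
\]
\end{lemma}

\begin{proof}
Reveal the $\xi_n$ one at a time. The martingale differences satisfy $|\Delta_n|\le b_n(\xi_n+1)$. From $e^x\le1+x+x^2e^{|x|}$, the conditional expectation of $e^{\lambda\Delta_n}$ is at most $e^{C\lambda^2b_n^2}$ whenever $|\lambda|\omega\le\alpha/2$. Hence $\E e^{\lambda(F-\E F)}\le e^{C\lambda^2\omega}$. Apply Markov's inequality with $\lambda=\pm c's/\omega$ and $c'$ small.
\end{proof}

\begin{lemma}[All shifts at once]
\label{lem:shifts}
For $n,k\in G$ with $k\ne0$, let $X_{n,k}$ be a function of $(\xi_n,\xi_{n+k})$ with $\|X_{n,k}\|_{L^4}\le K\sqrt{b_nb_{n+k}}$. Put $X_k=\sum_nX_{n,k}$. Then
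\[
\E\sup_{k\ne0}|X_k-\E X_k|^4\le CK^4\omega .
\]
\end{lemma}

\begin{proof}
Given $k$, color $G$ with three colors so that $n$ and $n+k$ always have different colors. The $X_{n,k}$ with $n$ of one color are independent. Therefore $\E|X_k-\E X_k|^4\le CK^4g_k^2$, where $g_k=\sum_nb_nb_{n+k}$. Now sum over $k$, using $g_k\le\omega$ and $\sum_kg_k=1$.
\end{proof}

\subsection{Convolutions of two diffuse laws}

The next proposition is the main step. A convolution of two diffuse laws cannot avoid the sites where $\xi_n$ is small, even if the two laws are chosen after seeing $\xi$.

\begin{proposition}[No diffuse convolution fits under $p$]
\label{prop:diffuse}
For each $\epsilon\in(0,1)$ there is $\delta=\delta(\epsilon)\in(0,1)$ such that, with high probability,
\[
\|(\epsilon\,q*r-p)_+\|_1>\delta
\]
for all probability vectors $q,r$ on $G$ with $\|q\|_\infty,\|r\|_\infty\le\delta$.
\end{proposition}

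\begin{proof}
Let $\beta_n$ be the largest integer power of $2$ not exceeding $b_n$, with $\beta_n=0$ if $b_n=0$. The letter $\beta$ without an index runs over the powers of $2$ in $(0,\omega]$. Put
\[
W_\beta=\{n:\beta_n=\beta\},\qquad V_\beta=\{n:\beta_n\ge\beta\},\qquad N_\beta=|V_\beta| .
\]
Then $N_\beta\le1/\beta$ and $\sum_\beta\beta N_\beta\le2$. Put also
\[
D=\{n:\xi_n\le\epsilon/1000\},\qquad\theta=\Pr(\xi\le\epsilon/1000),\qquad\phi=\one_D-\theta .
\]
Choose $K$ with $\E(\xi-\epsilon K/2)_+\le\epsilon/100$. Then choose positive $\gamma,\Lambda,M,\delta$, in this order, so that
\[
2\gamma(1+K^2)\le\frac{\theta}{600},\qquad
(1-e^{-\Lambda})^{-2}=e^{\gamma^2},\qquad
\frac{8\Lambda}{\gamma M}\le\frac\theta{600},
\]
\[
\delta\le\frac{\epsilon\theta}{500},\qquad
\sqrt{4M\delta}<\frac\theta{200}.
\]
None of the high-probability events below will depend on $q$ or $r$.

By \eqref{eq:lln} we may assume that $\|(p-\epsilon Kb/2)_+\|_1\le\epsilon/50$ and $p(D)\le\epsilon\theta/500$. Suppose that $q,r$ violate the conclusion. Since $\beta_n\ge b_n/2$, we obtain
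\begin{equation}
\sum_n\bigl((q*r)_n-K\beta_n\bigr)_+\le0.03,\qquad(q*r)(D)\le\frac\theta{250}.
\label{eq:truncation}
\end{equation}
The second inequality shows that
\begin{equation}
0\le F\le q*r\ \text{ and }\ \|F\|_1\ge0.01
\quad\Longrightarrow\quad
\langle\phi,F\rangle\le-\frac\theta{200}.
\label{eq:bias}
\end{equation}
We construct an $F$ that contradicts \eqref{eq:bias}. Let $Y,Z$ be independent with laws $q,r$, and let $\mathsf P$ denote probability with respect to them, with $\xi$ fixed.

\medskip\noindent
\emph{Case 1: $\mathsf P(q_Y\le M\beta_{Y+Z})\ge0.01$.}
Put $F_n=\mathsf P(Y+Z=n,\ q_Y\le M\beta_n)$. Then
\[
\langle\phi,F\rangle=\sum_\beta\ \sum_{i:\,q_i\le M\beta}q_i\,\psi_\beta(i),
\qquad
\psi_\beta(i)=\sum_jr_j\phi_{i+j}\one_{W_\beta}(i+j).
\]
Summing a geometric series for each $i$ gives
\[
\sum_\beta\ \sum_{i:\,q_i\le M\beta}\frac{q_i^2}\beta\le2M .
\]
Moreover,
\[
\sum_\beta\beta\|\psi_\beta\|_2^2=\sum_{j,j'}r_jr_{j'}\Gamma_{j'-j},
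\qquad
\Gamma_k=\sum_n\beta_n\one\{\beta_n=\beta_{n+k}\}\phi_n\phi_{n+k}.
\]
Here $\Gamma_0\le1$, and $\E\Gamma_k=0$ for $k\ne0$. By Lemma~\ref{lem:shifts}, with high probability $|\Gamma_k|\le\delta$ for all $k\ne0$. The double sum is then at most $\|r\|_2^2+\delta\le2\delta$. The Cauchy--Schwarz inequality gives $|\langle\phi,F\rangle|\le\sqrt{4M\delta}$, contradicting \eqref{eq:bias}. The same argument applies if $\mathsf P(r_Z\le M\beta_{Y+Z})\ge0.01$.

\medskip\noindent
\emph{Case 2: both probabilities are less than $0.01$.}
Let $Y',Z'$ be independent copies of $Y,Z$. By symmetry, $\beta_{Y+Z}$ is a minimum of $\beta_{Y+Z},\beta_{Y+Z'},\beta_{Y'+Z},\beta_{Y'+Z'}$ with probability at least $1/4$. Hence there are $i',j'\in G$ for which the event
\[
\mathcal E=\bigl\{\beta_{Y+Z}\le\min(\beta_{Y+j'},\beta_{i'+Z}),\ \ \min(q_Y,r_Z)>M\beta_{Y+Z}\bigr\}
\]
has probability at least $0.23$. Put $F^0_n=\mathsf P(\mathcal E,\ Y+Z=n)$. By \eqref{eq:truncation}, $\sum_n\min(F_n^0,K\beta_n)\ge0.2$.

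For $n\in W_\beta$ we have $F^0_n=(u*v)_{n+k}$, where $k=i'+j'$ and
\[
u_x=q_{x-j'}\one\{x\in V_\beta,\ q_{x-j'}>M\beta\},\qquad
v_x=r_{x-i'}\one\{x\in V_\beta,\ r_{x-i'}>M\beta\}.
\]
If $u_x\ne0$, define the integer $m_x\ge1$ by $2^{m_x-1}M\beta<u_x\le2^{m_x}M\beta$, and put $\tilde u_x=2^{m_x-1}M\beta$. Otherwise put $m_x=\tilde u_x=0$. Define $m'_x$ and $\tilde v_x$ from $v$ in the same way. Set
\begin{equation}
F_n=\min\bigl(K\beta,(\tilde u*\tilde v)_{n+k}\bigr)\qquad(n\in W_\beta),
\label{eq:coded}
\end{equation}
and $F_n=0$ where $b_n=0$. Then $0\le F\le q*r$ and $\|F\|_1\ge0.05$.

Let $s_\beta=\sum_x(m_x+m'_x)$. The number $m_x$ is at most the number of integers $l\ge0$ with $2^lM\beta<q_{x-j'}$. For each $i$,
\[
\sum_{l\ge0}\ \sum_{\beta<q_i/(2^lM)}\beta\le\frac{4q_i}M .
\]
The same holds for $r$, so $\sum_\beta\beta s_\beta\le8/M$.

Call a triple $(m,m',k)$, with $m,m':V_\beta\to\N$ and $k\in V_\beta+V_\beta-V_\beta$, a \emph{code} of size $s=\sum_x(m_x+m'_x)$. Each code defines a deterministic function on $W_\beta$ through \eqref{eq:coded}. On $W_\beta$, our $F$ either vanishes or has a code of size $s_\beta$. For a fixed code, Hoeffding's lemma gives
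\[
\E\exp\Bigl(-\frac\gamma\beta\sum_{n\in W_\beta}\phi_nF_n\Bigr)\le e^{\gamma^2K^2N_\beta}.
\]
The sum of $e^{-\Lambda s}$ over all codes is at most $N_\beta^3e^{\gamma^2N_\beta}$. By Markov's inequality, outside an event of probability at most $\beta$ every code satisfies
\[
-\frac\gamma\beta\sum_{n\in W_\beta}\phi_nF_n\le\Lambda s+\gamma^2(1+K^2)N_\beta+4\log\frac1\beta .
\]
With probability at least $1-2\omega$ this holds for all $\beta$. Multiplying by $\beta/\gamma$ and summing, we get
\[
-\langle\phi,F\rangle\le\frac{8\Lambda}{\gamma M}+2\gamma(1+K^2)+\frac4\gamma\sum_\beta\beta\log\frac1\beta .
\]
For small $\omega$ this is less than $\theta/200$, again contradicting \eqref{eq:bias}.
\end{proof}

\subsection{The rigidity theorem}

Let $\Cc_\epsilon$ be the set of convolutions $q*r$ of probability vectors on $G$ with $\|q\|_\infty,\|r\|_\infty\le1-\epsilon$. Distances are taken in $\ell^1(G)$.

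\begin{theorem}[Rigidity]
\label{thm:rigidity}
For each $\epsilon\in(0,1/2]$ there are $\eta,c,C>0$, depending only on $\epsilon$ and $\alpha$, such that for every countable abelian group $G$ and every probability vector $b$ on $G$,
\[
\Pr\Bigl(\dist\bigl(p/\|p\|_1,\ \Cc_\epsilon\bigr)\le\eta\Bigr)\le Ce^{-c/\|b\|_\infty}.
\]
\end{theorem}

\begin{proof}
Write $\tau(x)=x\,\delta(x)$, with $\delta$ from Proposition~\ref{prop:diffuse}. Put
\[
\tau_1=\tau(\epsilon),\quad
\theta=\Pr(\xi\ge10/\tau_1),\quad
\tau_2=\min(\tau_1,\tau(\theta)),\quad
\eta_0=\min(\theta\tau_2,\tau_2^2/2).
\]
We first show that $\dist(p,\Cc_\epsilon)\ge\eta_0$ with high probability.

Suppose $\|p-q*r\|_1\le\eta_0$ with $\|q\|_\infty,\|r\|_\infty\le1-\epsilon$. With high probability $\|p\|_\infty\le\tau_2^2/2$, and then $\|q\|_\infty\|r\|_\infty\le\tau_2^2$. By symmetry assume $\|q\|_\infty\le\tau_2$.

For $x\in\{\epsilon,\theta\}$, the entries of $r$ not exceeding $\tau(x)$ have total mass less than $x$. Otherwise they could be normalized to a probability vector $r'$ with $\|r'\|_\infty\le\delta(x)$ and $x\,q*r'\le q*r$, contrary to Proposition~\ref{prop:diffuse}. Taking $x=\epsilon$ shows that $r$ has at least two entries greater than $\tau_1$. Taking $x=\theta$ shows that its entries not exceeding $\tau_2$ have mass less than $\theta$.

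Now consider the sites where $\xi_n$ is large. Let $S=\{n:\xi_n\ge10/\tau_1\}$, and for $k\ne0$ put
\[
X_k=\sum_{n\in S}\min\Bigl(\frac{p_n}{\tau_2},\frac{p_{n+k}}{\tau_1}\Bigr).
\]
Then $\E X_k\le\theta/\tau_1$, and each term is at most $\sqrt{p_np_{n+k}}/\tau_2$. By Lemma~\ref{lem:shifts} and \eqref{eq:lln}, with high probability
\begin{equation}
\sup_{k\ne0}X_k\le\frac{2\theta}{\tau_1},\qquad p(S)\ge\frac{9\theta}{\tau_1}.
\label{eq:spikes}
\end{equation}
Given $j$ with $r_j>\tau_2$, choose $k\ne0$ with $r_{j+k}>\tau_1$. Then $q_{n-j}$ is at most $(q*r)_n/\tau_2$ and at most $(q*r)_{n+k}/\tau_1$. Hence $q(S-j)\le X_k+2\eta_0/\tau_2$. It follows that
\[
p(S)\le\eta_0+\sum_jr_j\,q(S-j)\le\eta_0+\theta+\frac{2\theta}{\tau_1}+2\theta\le\frac{6\theta}{\tau_1},
\]
which contradicts \eqref{eq:spikes}.

Thus $\E\dist(p,\Cc_\epsilon)\ge3\eta_0/4$ for small $\omega$. By Lemma~\ref{lem:lipschitz}, outside an event of probability $4e^{-c/\omega}$ we have $\dist(p,\Cc_\epsilon)\ge\eta_0/2$ and $|\|p\|_1-1|\le\eta_0/4$. This proves the theorem with $\eta=\eta_0/5$. The remaining values of $\omega$ are covered by enlarging $C$.
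\end{proof}

\begin{remark}
The order of the exponent cannot be improved. Let $b$ be uniform on $\{0,\dots,N-1\}$ with $N\ge4$ even. Then $b\in\Cc_{1/2}$ by the mixed-radix factorization \cite[Proposition~6.1]{Klich2026}. With probability $e^{-CN}$, all $N$ weights lie within $\eta/2$ of $1$.
\end{remark}

\section{The first threshold}

\subsection{Reduction to polynomial factors}

In this subsection $a$ is a profile on $\N^d$, with any $d\ge1$.

\begin{proposition}[Convergence at the boundary]
\label{prop:boundary}
If $A(t_*)<\infty$, then $P$ is almost surely a positive atom.
\end{proposition}

\begin{proof}
Here $t_*<\infty$, and after rescaling $z$ and normalizing we may assume $t_*=1$. The law $\mu$ of $|n|$ under $a$ then has no finite exponential moment. Foss and Korshunov \cite[Theorem~1]{FossKorshunov} proved that every such law on $[0,\infty)$ satisfies
\[
\liminf_{x\to\infty}\frac{(\mu*\mu)(x,\infty)}{\mu(x,\infty)}=2 .
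\]
Fix nonzero $k,l\in\N^d$. For arbitrarily large $N$, the sum of $(a*a)_n+a_{n+k}+a_{n+l}$ over $|n|>N$ is therefore at most $5\sum_{|n|>N}a_n$. So the set
\[
J=\{n\ne0:(a*a)_n+a_{n+k}+a_{n+l}\le5a_n\}
\]
is infinite. For $n\in J$ put
\[
U_n=p_{n+k}+p_{n+l}+\sum_{i+j=n,\ i,j\ne0}p_ip_j .
\]
This variable is independent of $\xi_n$, and $\E U_n\le Ca_n$. If $P=QR$ with $q_k,r_l>0$, then \eqref{eq:domination} gives
\[
p_n\le\max\Bigl(\frac{q_0}{q_k},\frac{r_0}{r_l},\frac1{p_0}\Bigr)U_n .
\]
It suffices to show that $\sup_{n\in J}p_n/U_n=\infty$ almost surely.

Fix $H,L>0$ and let $\theta=\Pr(\xi\ge HL)$. Among $N$ given elements of $J$, at least $\theta N/2$ have $\xi_n\ge HL$, with probability tending to $1$ as $N\to\infty$. The expected number with both $\xi_n\ge HL$ and $U_n>La_n$ is at most $C\theta N/L$. By Markov's inequality, with probability at least $1-2C/L$ some $n\in J$ has $p_n\ge HU_n$. Let $L\to\infty$, and then $H\to\infty$.
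\end{proof}

\begin{proposition}[Rigidity at all large tilts]
\label{prop:tilts}
There are $c_0,\eta>0$, depending only on $\alpha$, with the following property. Suppose that $A(t_*)=\infty$ and
\begin{equation}
\limsup_{t\uparrow t_*}\ \omega(t)\log\log A(t)<c_0 .
\label{eq:broad}
\end{equation}
Then almost surely there is $t_0<t_*$ such that
\[
\dist(p^{(t)},\Cc_{1/3})\ge\eta/2,\qquad\|p^{(t)}\|_\infty\le1/5\qquad(t_0\le t<t_*).
\]
\end{proposition}

\begin{proof}
Take $\eta\le1/10$ from Theorem~\ref{thm:rigidity} with $\epsilon=1/3$ and $G=\mathbb Z^d$. Put $\gamma=\eta/20$, and define $t_k$ for $k\ge1$ by $A(t_k)=e^{\gamma k}$. Apply Theorem~\ref{thm:rigidity} and Lemma~\ref{lem:lipschitz} with $b=a^{(t_k)}$. The inequalities
\[
\dist(p^{(t_k)},\Cc_{1/3})>\eta,\qquad
\Bigl|\frac{P(t_k)}{A(t_k)}-1\Bigr|\le\gamma,\qquad
\max_na_n^{(t_k)}\xi_n\le\frac1{10}
\]
hold outside an event of probability $Ce^{-c_0/\omega(t_k)}$, for some $c_0=c_0(\alpha)$. Under \eqref{eq:broad} these probabilities are summable, so almost surely the inequalities hold for all large $k$. For $t_k\le t\le t_{k+1}$ we then have, coordinatewise,
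\[
p^{(t)}\ge\frac{P(t_k)}{P(t_{k+1})}\,p^{(t_k)}\ge(1-3\gamma)\,p^{(t_k)} .
\]
Hence $\|p^{(t)}-p^{(t_k)}\|_1\le6\gamma\le\eta/2$, and both claims follow.
\end{proof}

\begin{definition}[Broad profile]
A profile is \emph{broad} if either $A(t_*)<\infty$, or $A(t_*)=\infty$ and \eqref{eq:broad} holds.
\end{definition}

Condition \eqref{eq:broad} asks only that $A(t)$ exceed its maximal term by a large multiple of $\log\log A(t)$ in ratio. It requires no monotonicity or smoothness of the coefficients.

\begin{lemma}[One factor stays concentrated]
\label{lem:frozen}
Suppose that $p^{(t)}\notin\Cc_{1/3}$ and $\|p^{(t)}\|_\infty\le4/9$ for all $t\in[t_0,t_*)$. In every positive factorization $P=QR$, after possibly exchanging the factors, there is an index $j$ with
\[
r_j^{(t)}>2/3\qquad(t_0\le t<t_*).
\]
If $t_*=\infty$, then $R$ is a polynomial of degree $|j|$. If also $d=1$, its zeros lie in $|z|<t_0$, and its degree is at most $3/2$ times the mean of $p^{(t_0)}$.
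\end{lemma}

\begin{proof}
The sets $\{t:q_i^{(t)}>2/3\}$ and $\{t:r_j^{(t)}>2/3\}$ are relatively open in $[t_0,t_*)$. They cover this interval by the first hypothesis. Two sets belonging to the same factor are disjoint, and by the second hypothesis so are two sets belonging to different factors. By connectedness, one of them is the whole interval.

Thus $R(t)<\frac32r_jt^{|j|}$ there, which bounds the degree if $t_*=\infty$. If $d=1$ and $|z|\ge t_0$, the term $r_jz^j$ exceeds in modulus the sum of all the others, so $R(z)\ne0$. Finally, the mean of $p^{(t_0)}$ is at least that of $r^{(t_0)}$, which is at least $2j/3$.
\end{proof}

\begin{corollary}
\label{cor:reduction}
Let $a$ be broad. If $t_*<\infty$, then $P$ is almost surely a positive atom. If $t_*=\infty$, then almost surely every positive factorization $P=QR$ has a polynomial factor.
\end{corollary}

\begin{proof}
Only the case $t_*<\infty$, $A(t_*)=\infty$ remains. The factor $R$ of Lemma~\ref{lem:frozen} is bounded on $[t_0,t_*)$. Since it has two nonzero coefficients, $\|r^{(t)}\|_\infty$ stays bounded away from $1$ there. Also $\|q^{(t)}\|_\infty\le\frac32\cdot\frac15$. So there is an integer $N\ge2$ with $p^{(t)}\in\Cc_{1/N}$ for all $t$ near $t_*$. For each $N$ this has probability zero, by Theorem~\ref{thm:rigidity} and the fact that $\omega(t)\to0$.
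\end{proof}

\subsection{The criterion}

Let $d=1$, and recall the notation \eqref{eq:rho-kappa}.

\begin{lemma}[Divisors have full support]
\label{lem:generic}
Let $t_*=\infty$, and fix any values $p_0>0$ and $p_1\ge0$. Almost surely, every real polynomial $r_0+\dots+r_mz^m$ of degree $m\ge1$ that divides the entire function $P$ has $r_0r_1\cdots r_m\ne0$.
\end{lemma}

\begin{proof}
Fix $m$ and take the divisor $R$ monic. Necessarily $r_0\ne0$. Condition on all coefficients except $p_2,\dots,p_{m+1}$, and write $P=T+z^2S$, with $T$ fixed and $\deg S<m$. If $R$ divides $P$, then $S$ is the Hermite interpolant of $-T/z^2$ at the zeros of $R$. By the contour formula for this interpolant, $S$ is a smooth function of $(r_0,\dots,r_{m-1})$. The image of a coordinate hyperplane under this function has measure zero in $\R^m$, while $S$ has a density.
\end{proof}

\begin{theorem}[Criterion for factorability]
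\label{thm:criterion}
Let $a$ be a broad profile on $\N$.
\begin{enumerate}[label=(\roman*)]
\item If $\sum_n\rho_n^\alpha=\infty$, then $P$ is almost surely a positive atom.
\item If $\sum_n\rho_n^\alpha<\infty$, then $P$ is factorable with probability strictly between $0$ and $1$. Almost surely it has finitely many positive factorizations, and in each of them exactly one factor is not a polynomial.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Corollary~\ref{cor:reduction} and Lemma~\ref{lem:generic}, we need only exclude factorizations $P=QR$ in which $R$ is a polynomial of degree $m\ge1$ with $r_0,\dots,r_m>0$. For $j<m$, the term $r_jq_{n-j}$ of $p_n$ is a fixed multiple of the term $r_{j+1}q_{n-j}$ of $p_{n+1}$. Likewise $r_mq_{n-m}$ is a fixed multiple of a term of $p_{n-1}$. So for some integer $K$,
\begin{equation}
p_n\le K(p_{n-1}+p_{n+1})\qquad(n\ge1).
\label{eq:no-peaks}
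\end{equation}
This inequality fails when $\xi_n>2K$ and $\xi_{n\pm1}\le a_n/a_{n\pm1}$. By \eqref{eq:small}, that event has probability at least $c(K)\pi_n$, where
\[
\pi_n=\min(1,a_n/a_{n-1})^\alpha\,\min(1,a_n/a_{n+1})^\alpha .
\]
If $a$ is eventually nonincreasing, then $\pi_n=\rho_{n-1}^\alpha$ for large $n$. Otherwise $a$ has infinitely many local maxima, because $a_n\to0$, and $\pi_n=1$ at each of them. In both cases $\sum\pi_n$ diverges along some residue class modulo $3$. Along that class the events are independent. By the Borel--Cantelli lemma, \eqref{eq:no-peaks} almost surely fails for every $K$.

(ii) Now $\rho_n\to0$, so $t_*=\infty$. By Corollary~\ref{cor:reduction}, a positive factorization has exactly one nonpolynomial factor. By Lemma~\ref{lem:frozen}, the zeros of the other factors are among the finitely many zeros of $P$ in $|z|<t_0$. This leaves finitely many possibilities.

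Next, \eqref{eq:small} gives $\Pr(p_{n+1}\ge p_n)\le C\rho_n^\alpha$. So for some $N$, the event $p_N>p_{N+1}>\cdots$ has positive probability. The vector $(p_0,\dots,p_{N-1})$ is independent of the later coefficients and has a positive density. Hence, with positive probability,
\[
p_1>p_2>p_3>\cdots\qquad\text{and}\qquad p_0<p_1/4 .
\]
On this event $P(-1/2)\le p_0-p_1/2+p_2/4<0$, so $P(-s)=0$ for some $s\in(0,1/2)$. The coefficients of $P(z)/(z+s)$ are the alternating sums $\sum_{k\ge0}(-s)^kp_{n+1+k}$, which are positive. Thus $P$ is factorable.

Finally we show that $P$ is an atom with positive probability. Fix a typical realization of $(\xi_n)_{n\ne1}$, and let $P_s$ be the series with $\xi_1=s\in[0,1]$. Changing $\xi_1$ within a bounded range changes $p^{(t)}$ by $o(1)$ in $\ell^1$ as $t\to\infty$, uniformly. By Proposition~\ref{prop:tilts}, Lemma~\ref{lem:frozen} therefore applies to all $P_s$ with a common $t_0$.

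Suppose that $P_s$ is factorable along a sequence $s\to0$. Its monic polynomial factors $R_s$ have bounded degree and bounded zeros. A subsequence converges to a nonconstant monic polynomial $R$. The quotients $P_s/R_s$ converge uniformly on every large circle, so $R$ divides $P_0$. By positivity,
\[
0\le R_s'(0)/R_s(0)\le P_s'(0)/P_s(0)\longrightarrow0 .
\]
Hence $R'(0)=0$, contrary to Lemma~\ref{lem:generic} with $p_1=0$. So $P_s$ is an atom for all small $s>0$, and Fubini's theorem finishes the proof.
\end{proof}

Broadness can be checked from the coefficients by a maximal-term estimate of Wiman--Valiron type \cite{Hayman}. Only an upper bound on $\kappa_n$ is needed.

\begin{proposition}[Small curvature implies broadness]
\label{prop:curvature}
Put $c_1=(c_0/6)^2$. Every profile on $\N$ with $\limsup_n\kappa_n\log^2n<c_1$ is broad.
\end{proposition}

\begin{proof}
Assume $A(t_*)=\infty$. Let $m=m(t)$ be the largest index that maximizes $a_nt^n$. It is nondecreasing in $t$. If it stays bounded, then $t_*<\infty$ and $\omega(t)=O(1/A(t))$, so \eqref{eq:broad} holds.

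Otherwise $m\to\infty$. Since $a_mt^m\ge a_{m-1}t^{m-1}$, the bound on $\kappa_n$ gives, for large $m$,
\[
a_{m+k}t^{m+k}\ge a_mt^m\exp(-c_1k^2/\log^2m)\qquad(k\ge0).
\]
Hence $\omega(t)\le e\sqrt{c_1}/\log m$. Also
\[
\log t\le-\log\rho_m=-\log\rho_0+\sum_{n=1}^m\kappa_n\le Cm .
\]
Since $A(t)=a_mt^m/\omega(t)$, we get $\log\log A(t)\le2\log m+\log(1/\omega(t))+C$. The upper limit in \eqref{eq:broad} is thus at most $2e\sqrt{c_1}<c_0$.
\end{proof}

\subsection{Vector-valued counts}

\begin{theorem}[Higher dimensions]
\label{thm:vector}
If $a$ is a broad profile on $\N^d$ with $d\ge2$, then $P$ is almost surely a positive atom.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:reduction} we may assume that $P$ is entire, and we must exclude a polynomial factor $R$. Fix the support of $R$, of size $N-1$, so that $R$ ranges over an open orthant of dimension $N-1$. We may assume that $R$ has degree $m\ge1$ in $z_1$. For $l=1,\dots,N$, the polynomial $R_l(\zeta)=R(\zeta,l,1,\dots,1)$ has degree exactly $m$, by positivity.

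Condition on all coefficients of $P$ except those of $1,z_2,\dots,z_2^{N-1}$, and write $P=T+S(z_2)$. If $R$ divides $P$, then
\[
S(l)=-\frac1m\sum_{R_l(\zeta)=0}T(\zeta,l,1,\dots,1)\qquad(l=1,\dots,N),
\]
where zeros are counted with multiplicity. By the residue theorem the right side is smooth in $R$. These $N$ values determine $S$. So $S$ lies in a smooth image of an $(N-1)$-dimensional set in $\R^N$, which has probability zero. There are countably many possible supports.
\end{proof}

\section{The second threshold}

We now show that the scale $1/\log^2n$ in Proposition~\ref{prop:curvature} is the right one. The idea is to cut $P$ at an index $m$, in the manner of a Wiener--Hopf factorization. If the curvature near $m$ is at least $L^{-2}$, we can make both parts positive with probability at least $e^{-CL}$.

\begin{theorem}[Infinite atomization]
\label{thm:infinite}
There is $c_2=c_2(\alpha)$ with the following property. If $a$ is a profile on $\N$ with $\liminf_n\kappa_n\log^2n>c_2$, then almost surely
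\[
\frac{P(z)}{P(1)}=\prod_{l=1}^\infty P_l(z),
\]
locally uniformly in $\mathbb C$, where every $P_l$ is a nonconstant probability polynomial and a positive atom.
\end{theorem}

\begin{proof}
Changing finitely many $a_n$ replaces the law of $p$ by an equivalent one. We may therefore assume that $\kappa_n\ge c_2/\log^2(n+1)$ for all $n\ge1$. Then $\rho_n$ decreases to zero faster than any power of $n$.

\medskip\noindent
\emph{Step 1: the equations for a cut.}
Fix a large $m$. For a nonnegative sequence $u$ with $u_m>0$, put
\begin{equation}
R(z)=\sum_{i\le m}a_iu_iz^i,\qquad
Q(z)=\frac1{a_mu_m}\sum_{j\ge m}a_ju_jz^{j-m}.
\label{eq:cut}
\end{equation}
Then $P=QR$ is equivalent to $\xi=u+B(u)$, where
\[
B_n(u)=\frac1{u_m}\sum_{s=1}^{\min(m,n)}w_{n,s}\,u_iu_j,\qquad
w_{n,s}=\frac{a_ia_j}{a_ma_n},
\]
with $i=\min(m,n)-s$ and $j=\max(m,n)+s$. Let $k=|n-m|$. The distances of $i,j$ from $m$ are $s$ and $s+k$, in some order. We call them the near and far index. Since $w_{n,s}=\prod_{l=0}^{s-1}\rho_{i+l+s+k}/\rho_{i+l}$ and $j\le m+n$,
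\begin{equation}
w_{n,s}\le\exp\Bigl(-\frac{c_2\,s(s+k)}{\log^2(m+n)}\Bigr).
\label{eq:w}
\end{equation}

\medskip\noindent
\emph{Step 2: a local solution.}
Put
\[
L=\frac{\log(3m)}{\sqrt{c_2}},\qquad I=\{n:|n-m|\le L^4\},\qquad x_n=\frac{|n-m|}L,\qquad D=2+\frac2\alpha .
\]
Take $m$ so large that $L\ge1$ and $I\subset[m/2,2m]$. In this step all constants depend only on $\alpha$. Vectors in $\R^I$ are extended by zero. For a constant $y\ge1$ to be chosen, define convex sets $\Omega\subset\Omega^+\subset\R^I$ by
\begin{align*}
\Omega:&\quad 2yL\le v_m\le3yL,&&\min(x_n^D,x_n^{2-D})\le v_n\le2\min(x_n^D,x_n)&&(n\ne m),\\
\Omega^+:&\quad v_m\ge yL,&&0\le v_n\le3\min(x_n^D,x_n)&&(n\ne m).
\end{align*}
Let $v\in\Omega^+$ and $n\in I$, and write $x=x_n$ and $\sigma=s/L$. In the $s$th term of $B_n(v)$, the near variable is at most $3\sigma^D$, the far variable is at most $3(1+x)(1+\sigma)$, and $w_{n,s}\le e^{-\sigma(\sigma+x)}$. Because $(1+\sigma)^3e^{-\sigma^2}\le Ce^{-\sigma}$,
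\[
\frac1L\sum_{s\ge1}\sigma^\lambda(1+\sigma)^3e^{-\sigma(\sigma+x)}\le C(1+x)^{-\lambda-1}\qquad(\lambda\in\{0,D\}).
\]
Use $\lambda=0$ for the derivatives in the near variables. Use $\lambda=D$ for $B_n$ itself and for its other derivatives. We obtain
\begin{equation}
B_n(v)\le\frac Cy(1+x_n)^{-D},\qquad
\sum_{l\in I}(1+x_l)^2\Bigl|\frac{\partial B_n}{\partial v_l}\Bigr|\le\frac Cy .
\label{eq:B}
\end{equation}
Fix $y$ so that $C/y\le1/2$. Then $B$ is $1/2$-Lipschitz on $\Omega^+$ in the maximum norm, so $\Phi(v)=v+B(v)$ is an injective map from $\Omega^+$ to $\R^I$. Consider the event
\[
E_m=\{(\xi_n)_{n\in I}\in\Phi(\Omega)\}.
\]
We estimate its probability by a change of variables, using three bounds.

First, $\Pr((\xi_n)_{n\in I}\in\Omega)\ge e^{-CL}$. Indeed, the coordinate $m$ contributes a factor at least $e^{-CL}$. A coordinate with $0<x_n\le1$ contributes at least $cx_n^{\alpha D}$, and one with $x_n>1$ contributes at least $\exp(-Cx_n^{-2})$. The logarithms of these factors sum to $O(L)$ in absolute value.

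Second, for $v\in\Omega$,
\[
\prod_{n\in I}\frac{f(v_n+B_n)}{f(v_n)}\ge\prod_{n\in I}\frac{e^{-\alpha B_n}}{1+B_n/v_n}\ge e^{-CL}.
\]
Here we used that $\sum_nB_n\le CL$, that $B_m/v_m\le1$, and that $B_n/v_n$ is at most $x_n^{-D}$ for $0<x_n\le1$ and at most $x_n^{-2}$ for $x_n>1$.

Third, conjugate the derivative of $B$ by the diagonal matrix with entries $(1+x_l)^2$. By \eqref{eq:B}, the $n$th absolute row sum becomes at most $\epsilon_n=\frac12(1+x_n)^{-2}$. Add the identity matrix and divide row $n$ by $1-\epsilon_n$. By Gershgorin's theorem, all eigenvalues of the result have modulus at least $1$. Hence
\[
|\det\Phi'|\ge\prod_{n\in I}(1-\epsilon_n)\ge e^{-CL}.
\]

Together these give $\Pr(E_m)\ge e^{-C_*L}$ with $C_*=C_*(\alpha)$. Set $c_2=4C_*^2$, so that $\Pr(E_m)\ge(3m)^{-1/2}$. As $m$ runs through the large perfect squares, the windows $I$ are disjoint and these probabilities have a divergent sum. So almost surely infinitely many $E_m$ occur.

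\medskip\noindent
\emph{Step 3: an exact solution.}
By \eqref{eq:small} and the Borel--Cantelli lemma, almost surely there is $\Lambda\ge1$ with
\[
\Lambda^{-1}(n+1)^{-D}\le\xi_n\le\Lambda(n+1)\qquad(n\ge0).
\]
Suppose that $E_m$ occurs, with $m$ large in terms of $\Lambda$, and write $(\xi_n)_{n\in I}=\Phi(v)$ with $v\in\Omega$. Let
\[
\mathcal K=\bigl\{u:\ |u_n-v_n|\le1/m\ \ (n\in I),\quad\xi_n/2\le u_n\le\xi_n\ \ (n\notin I)\bigr\}.
\]
On $I$ we have $L^{-3D}\le v_n\le CL^3$. So every $u\in\mathcal K$ satisfies $u\one_I\in\Omega^+$, $u_m\ge1$, and
\begin{equation}
(2\Lambda)^{-1}(n+1)^{-D}\le u_n\le\Lambda(n+1)\qquad(n\ge0).
\label{eq:u}
\end{equation}
The terms of $B_n(u)$ that involve an index outside $I$ are those with $s+k>L^4$. For $n\notin I$ these are all the terms. By \eqref{eq:w}, their weights are at most $e^{-L^2}$ if $n\le2m$, and at most $\exp(-c_2n/(2\log^2(2n)))$ if $n>2m$. Both bounds decay faster than any power of $m+n$. By \eqref{eq:u}, these terms sum to at most $(m+n)^{-D-2}$, for all $n$, once $m$ is large.

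It follows that $u\mapsto\xi-B(u)$ maps $\mathcal K$ into itself. For $n\notin I$ we have $0\le B_n(u)\le\xi_n/2$. For $n\in I$,
\[
|\xi_n-B_n(u)-v_n|\le|B_n(v)-B_n(u\one_I)|+m^{-2}\le\frac1{2m}+\frac1{m^2}\le\frac1m .
\]
In the product topology $\mathcal K$ is compact and convex, and the map is continuous. The Schauder--Tychonoff theorem gives a fixed point. By \eqref{eq:cut} we obtain $P=Q_mR_m$, where $\deg R_m=m$ and both factors have strictly positive coefficients. Call such an $m$ a \emph{cut}.

\medskip\noindent
\emph{Step 4: nesting the cuts.}
For $k\ge1$, the $k$th coefficient of $Q_m$ is at most $\Lambda(m+k+1)\rho_m^k$. Hence $Q_m\to1$ and $R_m\to P$ locally uniformly along the cuts.

Fix a cut $m$. For every large cut $m'$, the function $Q_{m'}$ does not vanish at the zeros of $R_m$. Therefore
\[
S=R_{m'}/R_m=Q_m/Q_{m'}
\]
is a polynomial. We claim that its coefficients are positive when $m'$ is large.

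Near infinity, $z^m/R_m(z)$ is a positive multiple of a series $1+\sum_{s\ge1}g_sz^{-s}$, with $|g_s|\le M^s$ for some $M$. By \eqref{eq:u}, the coefficients $r'_n$ of $R_{m'}$ satisfy
\[
r'_{n+1}\le2\Lambda^2(n+2)^{D+1}\rho_n\,r'_n\le\frac{r'_n}{3M}\qquad(n\ge n_1),
\]
where $n_1\ge m$ does not depend on $m'$. For $n_1\le n\le m'$, the coefficient of $z^{n-m}$ in $S$ is thus a positive multiple of
\[
r'_n+\sum_{s\ge1}g_sr'_{n+s}\ge r'_n/2>0 .
\]
The other $n_1-m$ coefficients of $S$ converge to those of $Q_m$ as $m'\to\infty$, so they are eventually positive too. This proves the claim.

We can therefore choose cuts $m_1<m_2<\cdots$ such that every $R_{m_{l+1}}/R_{m_l}$ is a polynomial with positive coefficients. Then $P=R_{m_1}\prod_lR_{m_{l+1}}/R_{m_l}$. Normalize each factor at $1$ and split it into finitely many positive atoms. The refined product still converges locally uniformly, because after normalization at $0$ its partial products increase coefficientwise to $P/P(0)$.
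\end{proof}

\section{Free fermions and other examples}

Let $h(x)=-x\log x-(1-x)\log(1-x)$.

\begin{theorem}[Entanglement entropy decides factorability]
\label{thm:fermions}
Let $\alpha=1$ and
\[
A(z)=\prod_{j\ge1}(1-\nu_j+\nu_jz),\qquad1>\nu_1\ge\nu_2\ge\dots>0,\qquad\sum_j\nu_j<\infty .
\]
Assume that $\inf_j\nu_{2j}/\nu_j>0$. Then $P$ is factorable with positive probability if and only if $\sum_jh(\nu_j)<\infty$.
\end{theorem}

\begin{proof}
Put $x_j=\nu_j/(1-\nu_j)$, which is comparable to $\nu_j$. The law $a^{(t)}$ is that of a sum of independent Bernoulli variables with odds $tx_j$. For large $t$, let $J$ be the last index with $tx_J\ge1$. By the doubling assumption, $c\le tx_j<1$ for $J<j\le2J$. The characteristic function of $a^{(t)}$ therefore has modulus at most $e^{-cJs^2}$ at $s\in[-\pi,\pi]$, and $\omega(t)\le C/\sqrt J$. Doubling also gives $x_j\ge cj^{-C}$, so $t\le CJ^C$. Since $\log A(t)\le t\sum_j\nu_j$, we have $\omega(t)\log\log A(t)\to0$. Thus the profile is broad.

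The coefficient $a_n$ is proportional to the elementary symmetric function $e_n(x)$. Let $T_k=\sum_{j>k}x_j$. The complement of an $n$-element set has $x$-mass at least $T_n$. An $(n+1)$-element set has at least $n+1-k$ elements greater than $k$. Hence
\[
T_ne_n\le(n+1)e_{n+1},\qquad(n+1-k)e_{n+1}\le T_ke_n .
\]
Taking $k=\lfloor n/2\rfloor$ gives
\[
\frac{T_n}{n+1}\le\rho_n\le\frac{2T_{\lfloor n/2\rfloor}}{n+1}.
\]
So $\sum_n\rho_n$ converges exactly when $\sum_jx_j\log j$ does.

This is in turn equivalent to the convergence of $\sum_jx_j\log(1/x_j)$, and so of $\sum_jh(\nu_j)$. In one direction, use $x_j\le C/j$. In the other, a term with $x_j\ge j^{-2}$ is at most $2x_j\log j$, and every other term is $O(j^{-3/2})$. Theorem~\ref{thm:criterion} now applies.
\end{proof}

For instance, let $\nu_j$ be nonincreasing and comparable to $1/(j\log^s(j+1))$, with $s>1$. The randomized law is almost surely an atom exactly when $s\le2$.

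\begin{example}[Poisson tails are critical]
For $a_n\propto\lambda^n/(n!)^s$ with $\lambda,s>0$, we have $\kappa_n=O(1/n)$ and $\rho_n=\lambda/(n+1)^s$. So $P$ is almost surely an atom if and only if $\alpha s\le1$. A Poisson profile gives an atom for complex Gaussian amplitudes, but is factorable with positive probability for every $\alpha>1$. Geometric, negative binomial and power-law profiles give atoms for all $\alpha$, however weak the noise.
\end{example}

\begin{example}[All three regimes]
Let $a_n\propto\exp(-n^s)$. For $0<s\le1$ the law is almost surely an atom. For $1<s<2$ it is factorable with probability in $(0,1)$, and in finitely many ways. For $s\ge2$ it is almost surely an infinite product of polynomial atoms.

For $a_n\propto\exp(-\lambda n^2/\log^2(n+2))$ we have $\kappa_n\log^2n\to2\lambda$. This profile lies in the second regime when $2\lambda<c_1$, and in the third when $2\lambda>c_2$.
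\end{example}

\section{Open problems}

Three questions are left unresolved by these arguments.
\begin{enumerate}[leftmargin=2em]
\item If $\kappa_n\log^2n$ converges, is there a single critical value of the limit that separates finitely many from infinitely many factorizations?
\item Some irregular profiles are covered by neither Theorem~\ref{thm:criterion} nor Theorem~\ref{thm:infinite}. Does the divergence of $\sum\rho_n^\alpha$ force an atom for every log-concave profile? A positive answer for $\alpha=1$ would remove the doubling assumption from Theorem~\ref{thm:fermions}.
\item How does the best distance $\eta$ in Theorem~\ref{thm:rigidity} depend on $\epsilon$ and $\alpha$? It sets the accuracy needed to exclude latent structure from measured frequencies.
\end{enumerate}

\section{Conclusion}

For gamma-weighted laws with a broad profile on $\N$, the series $\sum(a_{n+1}/a_n)^\alpha$ decides whether any independent latent structure can occur. When it converges, the structure consists of one unbounded count and finitely many bounded ones. Infinitely many latent counts appear once the logarithmic curvature of the profile exceeds a large multiple of $1/\log^2n$. For complex Gaussian amplitudes and free-fermion profiles with a doubling spectrum, the first threshold is exactly the divergence of the entanglement entropy.

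\end{document}
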